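# Mixing Online and Offline Experts Is Instance-Optimal Among Memory-Bounded Learners

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a non-stationary time series whose $d$-dimensional parameter changes arbitrarily between intervals. Model-reuse methods keep a bounded pool of offline experts and mix them with an online expert. We prove that, with a suitable rule for maintaining the pool, this architecture competes on every sequence with every learner of bounded memory. The competitor may keep any $kd$ bits, use unlimited computation, and know all inner products between past and future parameters. Our learner knows none of them and uses $\widetilde O(kd)$ bits. For Gaussian mean forecasting, its regret is at most $1+\varepsilon$ times the competitor's, plus $\widetilde O(k)$ per interval and a one-time $O(kd/\varepsilon)$. For linear and logistic regression with Gaussian inputs and bounded parameters, the ratio is constant. Both the memory and the charge per interval are optimal up to polylogarithmic factors. The proof identifies the value of history as an explicit log-determinant and gives a one-pass subspace iteration for arbitrarily ordered, very noisy data.

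## Introduction

A learner facing a non-stationary time series can carry only a bounded summary of the past into the current interval. How much can that summary help, and can its full value be obtained without knowing how the distribution will change? This paper answers both questions sequence by sequence.

Zhao, Cao, and Wan (2025) propose the Mixture of Online and Offline Experts (MOOE), in which a meta expert combines a bounded pool of stored models with a model trained on the current interval. Their regret bound has the same order as that of the online expert alone. It shows that reuse is safe, and that reuse helps if the pool happens to contain a good model. It does not say which models to keep, how large the pool should be, or whether another use of the same memory would do much better.

We compare the architecture with all other uses of the memory. For a sequence $\mathbf w$ of $G$ bounded parameters, let $\mathrm{OPT}_M(\mathbf w)$ be the least regret of an $M$-bit learner that is told the whole sequence up to a rotation. Such a learner knows when each concept returns, how the concepts drift, and which are combinations of earlier ones. We construct a Sieved Mixture of Experts (SMOE), with $\widetilde O(kd)$ bits and no such knowledge, for which

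$$
\mathrm{Regret}\le(1+\varepsilon)\,\beta\,\mathrm{OPT}_{kd}(\mathbf w)+\widetilde O(\beta k)\,G+O(\beta kd/\varepsilon)
\qquad\text{for every }\mathbf w .
$$

Here $\beta$ is a smoothness constant, equal to $1$ for Gaussian means. For comparison, relearning on an interval of $d$ samples costs order $d$.

The difficulty lies in short intervals. Their models are almost pure noise, and with far fewer than $\sqrt d$ samples one cannot even test whether two intervals share a parameter. The competitor knows which intervals to average, while our learner must discover this in one pass. The *sieve* does so by running subspace iteration on the triangular part of the Gram matrix, which can be applied online.

Like MOOE, our model has known intervals of equal length. The sequence is fixed in advance. The hidden polylogarithmic factors have large exponents, so the contribution is theoretical.

## Related Work

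### Model Reuse and Long-Term Memory

Zhao, Cai, and Zhou (2020) prove a benefit from reuse when a retained model fits the current concept. Bousquet and Warmuth (2002) and Herbster, Pasteris, and Tse (2020) bound the regret against comparators that switch among a few hypotheses. Assos, Brahmbhatt, and Hazan (2026) give conditional lower bounds on the cost per switch for efficient algorithms with adversarial losses. Gafni, Iyengar, and Zeevi (2026) obtain near-minimax rates for a scalar mean with recurring values. They allow unknown change points, use memory that grows with time, and separate decision samples from estimation samples, as we do.

Each of these results concerns a prescribed kind of structure. Our benchmark exploits whatever structure the sequence has.

### Prediction with Bounded Memory

Wen et al. (2025) study capacity-constrained Gaussian prediction with known dynamics. The idea that a finite state has bounded value on each window goes back to Ziv and Lempel (1978), and Sharan et al. (2018) use related information bounds to justify sliding windows. A window is insufficient here, because the last $\widetilde O(k)$ intervals may contain far fewer than $d$ samples. Our division into phases and our allowance of extra memory follow competitive paging (Sleator and Tarjan 1985). Comparison with the best rotation-equivariant rule goes back to Stein (1956).

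### Streaming Low-Rank Approximation

Frequent Directions (Liberty 2013) sketches vectors in arbitrary order, but its error scales with the observed energy, which here is mostly noise. Price and Xun (2024) analyze adversarial streaming PCA under a large spectral ratio. Two recent preprints show that Oja's algorithm can have linear regret (arXiv:2612.14446) and that nearly optimal regret against one fixed direction is possible in linear memory (arXiv:2612.21107). We need to retain many directions at once, with errors measured against the unobserved signal.

## Problem Statement

Let $\mathcal W$ be the ball of radius $R$ in $\mathbb R^d$, and let $\{P_w:w\in\mathcal W\}$ be a known family of distributions. Fix an arbitrary sequence $\mathbf w=(w_1,\dots,w_G)$ in $\mathcal W$. Interval $g$ consists of $B$ samples from $P_{w_g}$, and all samples are independent. Before each sample, a learner $\mathcal A$ announces a distribution $\widehat P_{g,t}$. Its expected excess log loss is

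$$
\mathrm{Regret}(\mathcal A,\mathbf w)=\sum_{g=1}^G\sum_{t=1}^B\mathbb E\,\mathrm{KL}(P_{w_g}\,\|\,\widehat P_{g,t}).
$$

**Assumption 1.** For all $w,w'\in\mathcal W$, $\mathrm{KL}(P_w\|P_{w'})\le\frac\beta2\|w-w'\|^2$.

**Assumption 2.** A known statistic $s$ of one sample satisfies $\mathbb E_w s=w$ and $\mathrm{Cov}_w(s)\preceq I$.

No higher moments are required. The assumptions cover three standard models.

- **Gaussian means.** Take $P_w=N(w,I)$ and let $s$ be the sample. Then $\beta=1$.
- **Linear regression.** Let $x\sim N(0,I)$ and $y=\langle u,x\rangle+N(0,1)$ with $\|u\|\le R_0$. Since $\mathrm{Cov}(yx)=(1+\|u\|^2)I+uu^\top$, take $\beta=1+2R_0^2$, $w=u/\sqrt\beta$ and $s=yx/\sqrt\beta$.
- **Logistic regression.** With the same inputs and $y=\pm1$, take $s=yx$ and $w=\mathbb E_u[yx]$. The map $u\mapsto w$ commutes with rotations and has Jacobian $\frac12\mathbb E[\operatorname{sech}^2(\langle u,x\rangle/2)xx^\top]\succeq c(R_0)I$, where $c(R_0)>0$. Since the divergence is at most $\|u-u'\|^2/8$, take $\beta=1/(4c(R_0)^2)$.

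An *$M$-bit learner* passes a state with at most $2^M$ values from each interval to the next. Within an interval it is unrestricted. Its rules may depend on time and on a read-only random string. With $U$ uniform on the orthogonal group, define

$$
\mathrm{OPT}_M(\mathbf w)=\inf_{M\text{-bit }\mathcal A}\ \mathbb E_U\,\mathrm{Regret}\big(\mathcal A,(Uw_1,\dots,Uw_G)\big).
$$

The infimum is taken after $\mathbf w$ is fixed. The rotation only prevents the competitor from having the parameters themselves written into its program.

## Sieved Mixture of Experts

The inputs are an integer $k\ge1$ and $\varepsilon\in(0,1]$. For a sufficiently large absolute constant $c_0$, set

$$
p=\lceil c_0/\varepsilon^2\rceil,\qquad \ell=\lceil\log_2(16dB(1+R^2))\rceil,\qquad K=p^2k,\qquad \mu=Kd/p,
$$

$$
S=16p^3\ell^{17},\qquad q=(2S+1)(4\ell+2),\qquad \nu=2pq,\qquad n=\left\lfloor\frac{d}{\nu^2p^8\ell^{28}}\right\rfloor .
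$$

The notation $\widetilde O$ hides polynomials in $\ell$ and $1/\varepsilon$, and nothing that depends on $G$. If $B<pq$, SMOE always predicts $P_0$. If $n<K$, it keeps the pool empty. Otherwise it works as follows.

Samples $1,p+1,2p+1,\dots$ of each interval are *validation samples*, and they are dealt in turn to $q$ *streams*. The other $b=B-\lceil B/p\rceil$ are *training samples*. All mixing weights for past data and all eviction decisions depend only on validation samples and internal randomness.

### Meta Expert

The meta expert averages $s$ over the validation samples seen so far in the current interval. It projects this average onto the span of the offline and online experts, and then onto $\mathcal W$. Calling the result $\widehat w$, it predicts $P_{\widehat w}$. For the first sample of an interval, $\widehat w=0$.

### Offline Expert

A completed interval $g$ produces a *record* of $q+1$ vectors. These are $\sqrt b$ times the average of $s$ over the training samples, and $\sqrt b$ times its average over each stream. The vectors are independent and have common mean $\theta_g=\sqrt b\,w_g$. The training vector has covariance at most $I$, and the others have covariance at most $\nu I$. A linear combination of records acts on all $q+1$ components at once.

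Each new record enters a pipeline of $2S$ *stages*. A stage holds some records and passes the others to the next stage. Records passed on by the last stage are discarded. **The offline experts are the training vectors of all held records.**

Each stage owns $\ell$ pairs of *weight streams* and one pair of *test streams*, which no other stage reads. Write $z_{m,i},z'_{m,i}$, for $0\le m<\ell$, for the weight vectors of its $i$th arriving record.

**Algorithm 1: one stage.** Start with an empty buffer, an empty shelf, and zero matrices $Y_m\in\mathbb R^{d\times4K}$. Draw $j,a$ independently and uniformly from $\{0,\dots,\ell-1\}$. On arrival $i$, do the following.

1. **Label.** Draw $c_0(i)\sim N(0,I_{4K})$. For $m=0,\dots,j-1$, set
$$Y_m\leftarrow Y_m+z'_{m,i}c_m(i)^\top,\qquad c_{m+1}(i)=Y_m^\top z_{m,i}.$$
Put the record in the buffer with label $c_j(i)$.
2. **Merge.** If the buffer has $4K+1$ records, their labels are linearly dependent. Apply an orthogonal transformation to the records and their labels so that one label becomes zero, and pass on that record.
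3. **Select.** If $2^a$ divides $i$, let the columns of $Z,Z'$ be the test vectors in the buffer. Rotate the buffer into an eigenbasis of $\frac12(Z^\top Z'+Z'^\top Z)$, and give each record its eigenvalue as priority. Move these records to the shelf. Keep the $4K$ shelf records of highest priority and pass on the rest.

There are at most $16KS$ offline experts.

We also keep $2\ell+1$ *counters*, each with its own pair of streams $z,z'$. A counter sums $\langle z,z'\rangle$ over the records passing from stage $S$ to stage $S+1$. A *phase* ends after the first interval at which a majority of counters exceed $2\mu$, or after $n$ intervals. All stages and counters then restart.

### Online Expert

The online expert is the average of $s$ over the training samples seen so far in the current interval, or zero if there are none.

## Theoretical Guarantees

We first bound the regret of every memory-bounded learner from below, and then show that SMOE meets this bound. For a window $J$ of consecutive intervals, let $r(J)$ be the dimension of the span of $\{w_g:g\in J\}$, and define

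$$
\mathcal I(J)=\frac d2\ln\det\Big(I+\frac Bd\sum_{g\in J}w_gw_g^\top\Big),
$$

$$
\Lambda_M(\mathbf w)=\max_{J_1,\dots,J_m}\Big[\sum_{i=1}^m\Big(1-\frac{r(J_i)}d\Big)\mathcal I(J_i)-(m-1)M\Big].
$$

The maximum is over all partitions of $\{1,\dots,G\}$ into windows.

### Lower Bound

**Lemma 1.** Let $X_J$ be the samples in $J$ under the rotated sequence $U\mathbf w$. Then $I(U;X_J)\ge(1-r(J)/d)\,\mathcal I(J)$.

A learner pays for this information in each window, apart from what its state already contains.

**Theorem 1.** For every sequence, $\mathrm{OPT}_M(\mathbf w)\ge\Lambda_M(\mathbf w)$.

### Quality of the Pool

Every record is a combination $\sum_g o_g\cdot(\text{record of interval }g)$. Its *signal* is $\phi=\sum_g o_g\theta_g$. The *signal matrix* of a set of records is $\sum\phi\phi^\top$, and their *energy* is its trace. Since all transformations are orthogonal, the signal matrix received by a stage is the sum of those it holds and has passed on.

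Let $F_g$ be the signal matrix of all records held at the start of interval $g$, and put

$$
\mathrm{cost}_g=d\ln\big(1+\theta_g^\top(dI+F_g)^{-1}\theta_g\big)\le d\ell .
$$

**Lemma 2.** If $B\ge pq$, then

$$
\mathrm{Regret}(\mathrm{SMOE},\mathbf w)\le\frac{\beta}{2(1-1/p)}\,\mathbb E\sum_g\mathrm{cost}_g+\beta G\,\widetilde O(k+R^2).
$$

It remains to show that the sieve discards little of value. Its labels are noisy powers of a triangular matrix whose symmetric part is positive semidefinite. The next inequality shows that such powers cannot lose a direction through cancellation. It is of Landau–Kolmogorov type (Kallman and Rota 1970; Kato 1971), and we prove the form we need.

**Lemma 3.** If a real square matrix $T$ satisfies $T+T^\top\succeq0$, then for all $x$ and $m\ge1$,

$$
\|Tx\|\,\|T^{m-1}x\|\le16m^4\,\|x\|\,\|T^mx\| .
$$

Let $\mathrm{top}(D)$ be the sum of the $K$ largest eigenvalues of $D$. A stage is *active* if the signal matrix $D$ of the records it has received satisfies

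$$
\mathrm{top}(D)>\max\{\mu,\operatorname{tr}D\}/p .
$$

**Lemma 4.** Run the pipeline from a fresh start, without restarts, for a fixed number of intervals that is at most $n$. Fix a stage and condition on the streams and random choices of all earlier stages. If the stage is active, then with probability at least $1/(2\ell^2)$ it holds at least a fraction $\eta=p^{-3}\ell^{-14}$ of the energy it has received.

Repeating this progress along the pipeline makes the pool nearly as useful as the full history of the phase.

**Lemma 5.** Given the history before a phase $J$, the following hold with probability at least $1-3/d^2$.

1. $\sum_{g\in J}\mathrm{cost}_g\le2\mathcal I(J)/(1-1/p)+32\mu/\sqrt p$.
2. If the counters end the phase, then $\mathcal I(J)\ge\mu/8$.

### Regret Bound

The counters therefore restart the pool only after every $kd$-bit competitor has paid far more than its memory could save. This gives the main result.

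**Theorem 2.** Under Assumptions 1 and 2, for every $G$ and every sequence $\mathbf w$,

$$
\mathrm{Regret}(\mathrm{SMOE},\mathbf w)\le(1+\varepsilon)\,\beta\,\Lambda_{kd}(\mathbf w)+\beta G\,\widetilde O(k+R^2)+O(\beta kd/\varepsilon).
$$

By Theorem 1, the same bound holds with $\mathrm{OPT}_{kd}$ in place of $\Lambda_{kd}$. SMOE keeps $\widetilde O(k)$ offline experts and can be implemented as an $\widetilde O(kd)$-bit learner.

The algorithm uses only standard linear algebra on $\widetilde O(k)$ vectors. One special case of the theorem is a comparison with perfect eviction.

**Corollary 1.** Suppose a clairvoyant pool starts empty, holds at most $h$ vectors, and uses $N$ insertions to ensure that its span contains $w_g$ in every interval $g$. Let $\lambda=\ln(1+GBR^2/d)$ and $k\ge h\lambda/2$. Then the first term in Theorem 2 is at most $(1+\varepsilon)\beta d\lambda N/2$.

### Tightness

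Neither the charge per interval nor the memory can be reduced by more than polylogarithmic factors.

**Theorem 3.** Consider Gaussian means with $R=1$ and $2\le k\le d$. There is $M=O(kd\ell)$ such that the following hold for all sufficiently large $G$.

1. Every learner, whatever its memory, has regret $\Omega(Gk\ln(1+B/k))$ on some sequence with $\mathrm{OPT}_M\le G$.
2. If $B=d$, every learner with at most $kd/8$ bits has regret $\Omega(Gd)$ on some sequence with $\mathrm{OPT}_M\le G$.

## Conclusion

The quantity $\Lambda_M$ describes, for each non-stationary sequence, what can be achieved with $M$ bits of history. No such learner does better. A mixture of online and offline experts attains it within the factor $(1+\varepsilon)\beta$ and the stated additive terms, using polylogarithmically more memory. It remains open to reduce the polylogarithmic factors, to remove $\beta$ for regression, and to handle unknown interval boundaries.

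## Proofs

We write $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Frobenius and trace norms. A *contraction* is a matrix of operator norm at most one. A *block of scale $a$* is a set $\{u2^a+1,\dots,(u+1)2^a\}$ with $u\ge0$ an integer. As in the Rademacher–Menshov argument, we use that every prefix of $\{1,\dots,n\}$ is a disjoint union of blocks, at most one of each scale $a<\ell$.

### Proof of Lemma 1

For $m\ge1$ and $t\ge0$, define

$$
\Gamma_m(t)=\max_{0\le\rho<1}\Big[t\rho+\frac m2\ln(1-\rho^2)\Big].
$$

Its derivative is the maximizer $\rho(t)$, which solves $t=m\rho/(1-\rho^2)$. Since $\Gamma_m'(t)/t=(1-\rho^2)/m$ decreases, $\Gamma_m$ is increasing and concave as a function of $t^2$. It also decreases in $m$.

Let $\psi(t)=\mathbb Ee^{tu_1}$ for $u$ uniform on the unit sphere of $\mathbb R^{m+1}$. The radial function $x\mapsto\psi(\|x\|)$ equals its own Laplacian, so $\psi''+m\psi'/t=\psi$. Thus $h=(\ln\psi)'$ satisfies $h'=1-h^2-mh/t$. Convexity of $\ln\psi$ gives $h'\ge0$, hence $h\le\rho$, and so

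$$
\ln\psi(t)\le\Gamma_m(t).\tag{1}
$$

We may assume $0<r=r(J)<d$. Let $\Theta$ have columns $\sqrt B\,w_g$ for $g\in J$, with singular value decomposition $\sum_{i\le r}\sigma_ie_iv_i^\top$. Let the columns of $Z$ be $\sqrt B$ times the interval averages of $s$. Assumption 2 gives $\mathbb E[Z\mid U]=U\Theta$ and $\mathbb E\|Zv_i\|^2\le\sigma_i^2+d$.

Put $c=1-r/d$, and let $U'$ be an independent copy of $U$. The Donsker–Varadhan inequality gives

$$
I(U;Z)\ge c\sum_i\sigma_i^2-\mathbb E_Z\ln\mathbb E_{U'}\exp\Big(c\sum_i\sigma_i\langle Zv_i,U'e_i\rangle\Big).
$$

Given its predecessors, $U'e_i$ is uniform on the unit sphere of a subspace of dimension at least $d-r+1$. Integrate in reverse order using (1), and then apply Jensen's inequality. The subtracted term is at most

$$
\sum_i\Gamma_{d-r}\Big(c\sigma_i\sqrt{\sigma_i^2+d}\Big)=c\sum_i\Big[\sigma_i^2-\frac d2\ln(1+\sigma_i^2/d)\Big],
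$$

where the $i$th maximizer is $\rho=\sigma_i/\sqrt{\sigma_i^2+d}$. Hence $I(U;X_J)\ge I(U;Z)\ge c\,\mathcal I(J)$. ∎

### Proof of Theorem 1

Let $Y$ be the learner's state on entering a window $J$, and let $\omega$ be its random string. Given $(Y,\omega)$, its predictions define a joint law for $X_J$. Given $U$, the samples $X_J$ are independent of $(Y,\omega)$.

By the chain rule, the expected regret on $J$ is the expected divergence from the true law of $X_J$ to the learner's joint law. This is at least

$$
I(U;X_J\mid Y,\omega)\ge I(U;X_J)-I(U;Y\mid\omega).\tag{2}
$$

The last term is at most $M\ln2\le M$, and it is zero for the first window. Apply Lemma 1 and sum over a partition. ∎

### Proof of Lemma 2

Fix interval $g$ and write $w=w_g$. At step $t\ge2$, let $\Pi$ project onto the span of the experts, and let $\bar s$ be the current validation average. Then

$$
\|\widehat w-w\|^2\le\|(I-\Pi)w\|^2+\|\Pi(\bar s-w)\|^2 .
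$$

The projector is independent of the current validation samples. With $i$ such samples, the second term has expectation at most $(16KS+1)/i$. Each $i$ occurs for at most $p$ steps, so these terms total at most $p(16KS+1)\ell=\widetilde O(k)$.

For the first term, condition on all validation samples and random choices. The coefficient vectors of the held records are then fixed and orthonormal. Multiply the online expert by $\sqrt m$, where $m$ is its number of samples. A combination of experts with coefficient vector $\alpha$ now has centered noise of expected squared norm at most $d\|\alpha\|^2$. Minimizing squared bias plus $d\|\alpha\|^2$ gives

$$
\mathbb E\|(I-\Pi)w\|^2\le f(m):=d\,w^\top(dI+F_g+mww^\top)^{-1}w .
$$

The function $f$ is nonincreasing and at most $R^2$, and $\int_0^bf=\mathrm{cost}_g$. At step $t$ we have $m\ge(1-1/p)(t-2)$, and also $b\ge(1-1/p)(B-1)$. Including the first step, these terms therefore total at most $2R^2+\mathrm{cost}_g/(1-1/p)$. Assumption 1 completes the proof. ∎

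### Proof of Lemma 3

Replacing $T$ by $T+tI$ and letting $t\downarrow0$, we may assume that $T$ is invertible. We may also assume $m\ge2$ and $x\ne0$. Put $\rho=(\|T^mx\|/\|x\|)^{1/m}$.

For $\lambda\ge0$, the matrix $(I+\lambda T)^{-1}$ is a contraction. Hence the polynomial

$$
f(\lambda)=\sum_{i<m}(-\lambda T)^ix=(I+\lambda T)^{-1}\big(x-(-\lambda T)^mx\big)
$$

has norm at most $2\|x\|$ on $[0,1/\rho]$.

Markov's polynomial inequality states that a real polynomial of degree at most $m$, bounded by $A$ on an interval of length $\Delta$, has derivative bounded by $2m^2A/\Delta$ there. Applying it to each unit linear functional of $f$ at $\lambda=0$ yields $\|Tx\|\le4m^2\rho\|x\|$.

The matrix $T^{-1}$ also has positive semidefinite symmetric part. The same argument for $T^{-1}$ and the vector $T^mx$ yields $\|T^{m-1}x\|\le4m^2\rho^{-1}\|T^mx\|$. Multiply the two bounds. ∎

### Proof of Lemma 4

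We first record a variance bound.

**Lemma 6.** Let $Z,Z'$ be independent random matrices with $d$ rows and common mean $\Phi$. Suppose each, viewed as one long vector, has covariance at most $\nu I$. Let $N$ be $Z^\top Z'-\Phi^\top\Phi$ or its lower triangular part. For fixed contractions $X,Q$ with $m,m'$ columns,

$$
\mathbb E\|X^\top NQ\|_F^2\le mm'\nu^2d+(m+m')\nu\|\Phi\|_F^2 .
$$

If $\Phi$ has $n'$ columns, then also $\mathrm{Var}(\operatorname{tr}Z^\top Z')\le n'\nu^2d+2\nu\|\Phi\|_F^2$.

*Proof.* Write the columns as $\phi_i+\xi_i$ and $\phi_i+\xi_i'$. For columns $x$ of $X$ and $y$ of $Q$, the quantity $x^\top Ny$ is a sum of three uncorrelated terms. We treat the triangular case, and the full case is identical.

A bilinear form in $\xi,\xi'$ with matrix $A$ has variance at most $\nu^2\|A\|_F^2$. So $\sum_{h\le i}x_iy_h\langle\xi_i,\xi_h'\rangle$ has variance at most $\nu^2d$.

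The term $\sum_ix_i\langle\xi_i,\sum_{h\le i}y_h\phi_h\rangle$ has variance at most $\nu\sum_ix_i^2\|\sum_{h\le i}y_h\phi_h\|^2$. Since $Q$ is a contraction, the sum of this over $y$ is at most $\nu\|\Phi\|_F^2$. The third term is symmetric. The same expansion gives the bound for the trace. ∎

**Setup.** Under the conditioning, the stage receives $n'\le n$ records with fixed orthonormal coefficient vectors. Let their signals $\phi_i$ form the columns of $\Phi$. The stage's own streams are independent and satisfy the hypothesis of Lemma 6. Put

$$
\mathcal E=\|\Phi\|_F^2,\qquad \tau=\mathrm{top}(\Phi\Phi^\top),\qquad V=n(K\nu^2d+\nu\mathcal E).
$$

Activity gives $\mathcal E<p\tau$ and $Kd<p^2\tau$. Therefore

$$
KV\le2\nu^2p^4(n/d)\,\tau^2\le2p^{-4}\ell^{-28}\tau^2 .\tag{3}
$$

Let $L$ be the lower triangular part of $\Phi^\top\Phi$, including the diagonal. For the analysis, run the label recursion through all $\ell$ levels, and let $C_m$ have rows $c_m(i)^\top$. Then

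$$
C_{m+1}=(L+N_m)C_m ,
$$

where $N_m$ is as in Lemma 6 and is independent of $C_m$. Define the contractions $Q_m=C_m(C_m^\top C_m+I)^{-1/2}$.

**Step 1: expanding subspaces.** Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\Phi^\top\Phi$. Since $\sum_{r\le K}1/r\le\ell$, some $r\le K$ has $r\lambda_r\ge\tau/\ell$. Set $\gamma=\lambda_r/(96\ell^4)$, so that

$$
r\gamma\ge\frac{\tau}{96\ell^5},\qquad \gamma\ge\frac{d}{96p^2\ell^5}\ge1 .\tag{4}
$$

Let $\mathcal X$ be the span of the top $r$ eigenvectors. Since $L+L^\top\succeq\Phi^\top\Phi$, every $x\in\mathcal X$ has $\|L^\top x\|\ge\lambda_r\|x\|/2$. Lemma 3 then gives $\|(L^\top)^mx\|\ge3\gamma\|(L^\top)^{m-1}x\|$ for $1\le m\le\ell$.

Let the columns of $X_m$ be an orthonormal basis of the $r$-dimensional space $(L^\top)^{\ell-m}\mathcal X$. Then $L^\top X_{m+1}=X_mA_m$ for a square matrix $A_m$ whose singular values are all at least $3\gamma$. Hence

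$$
\|X_{m+1}^\top Lv\|\ge3\gamma\|X_m^\top v\|\qquad\text{for every }v .\tag{5}
$$

**Step 2: initial alignment.** The singular values of a standard Gaussian $m\times m'$ matrix with $m\ge m'$ lie between $\sqrt m-\sqrt{m'}-t$ and $\sqrt m+\sqrt{m'}+t$. Each bound fails with probability at most $e^{-t^2/2}$ (Davidson and Szarek 2001).

Take $t=\sqrt K/2$ and recall that $K\le n$. With probability at least $0.9$, we have $\|C_0\|\le3.5\sqrt n$, and all $r$ singular values of $X_0^\top C_0$ are at least $\sqrt K/2$. Put $\kappa=\sqrt{K/n}/8$. On this event there is an $r$-dimensional space of vectors $\alpha$ with

$$
\|X_0^\top C_0\alpha\|\ge\max\{\|\alpha\|,\ \kappa\|C_0\alpha\|\}.\tag{6}
$$

**Step 3: some level captures signal.** On the same event, we claim that

$$
r\le\sum_{m<\ell}\left[\frac{4\|LQ_m\|_*}{\gamma}+\frac{16\|N_mQ_m\|_F^2}{\gamma^2}+\frac{4\|X_{m+1}^\top N_mQ_m\|_F^2}{\gamma^2\kappa^2}\right].\tag{7}
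$$

Suppose not. Write $v_m=C_m\alpha=Q_mu_m$, where $u_m=(C_m^\top C_m+I)^{1/2}\alpha$. Require $u_m$ to be orthogonal to the right singular vectors of $LQ_m$ and $N_mQ_m$ with singular value above $\gamma/4$, and to those of $X_{m+1}^\top N_mQ_m$ with singular value above $\gamma\kappa/2$. The number of these linear constraints on $\alpha$ is at most the right side of (7). So some $\alpha\ne0$ satisfies both them and (6).

We show by induction that

$$
\|X_m^\top v_m\|\ge\max\{\|\alpha\|,\ 2^m\kappa\|v_m\|\}.
$$

The hypothesis gives $\|u_m\|^2=\|v_m\|^2+\|\alpha\|^2\le4\|v_m\|^2$. The constraints and (5) then give $\|v_{m+1}\|\le\gamma\|v_m\|$ and

$$
\|X_{m+1}^\top v_{m+1}\|\ge3\gamma\|X_m^\top v_m\|-\gamma\kappa\|v_m\|\ge2\gamma\|X_m^\top v_m\| .
$$

As $\gamma\ge1$, this completes the induction. At $m=\ell$ it is a contradiction, because $v_\ell\ne0$ and $2^\ell\kappa>1$. Thus (7) holds.

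By Lemma 6, the noise terms in (7) have total expectation $O(\ell V/\gamma^2)$. By (3) and (4), this is $r\cdot O(\ell^{11}KV/\tau^2)=O(r/p^4)$. They therefore total at most $r/2$ with probability at least $0.9$. So, with probability at least $0.8$, some $m<\ell$ satisfies

$$
\|LQ_m\|_*\ge\frac{r\gamma}{8\ell}=\Omega(\tau/\ell^6).\tag{8}
$$

**Step 4: some scale captures signal.** Write $Q=Q_m$. For a complete block $I$, let $\Phi_I$ and $Q_I$ be the corresponding columns of $\Phi$ and rows of $Q$.

Row $i$ of $LQ$ is the sum of $\phi_i^\top\Phi_IQ_I$ over the blocks $I$ that decompose $\{1,\dots,i\}$. The contribution of one scale is thus a product of two matrices. The first has at most one copy of $\phi_i^\top$ in row $i$, so its Frobenius norm is at most $\sqrt{\mathcal E}$. The second stacks the matrices $\Phi_IQ_I$ of that scale. Since $\|AA'\|_*\le\|A\|_F\|A'\|_F$, (8) implies that some scale has

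$$
\sum_I\|\Phi_IQ_I\|_F^2\ge\frac{\|LQ\|_*^2}{\ell^2\mathcal E}=\Omega\Big(\frac{\tau}{p\ell^{14}}\Big).\tag{9}
$$

The stage's independent draw $(j,a)$ equals this level and scale with probability $1/\ell^2$. Condition on this, on $C_0$, and on the weight streams.

**Step 5: the shelf keeps it.** At the end of block $I$, let the orthonormal columns of $O_I$ express the buffer in terms of the arrivals in $I$. Only records with zero label have left the buffer, so $O_IO_I^\top Q_I=Q_I$.

Let $H$ be the block diagonal matrix with blocks $O_I^\top\Phi_I^\top\Phi_IO_I$. The block diagonal matrix with blocks $O_I^\top Q_IQ_I^\top O_I$ lies between zero and the identity and has trace at most $4K$. Its inner product with $H$ is the left side of (9). By Ky Fan's principle, the $4K$ largest eigenvalues of $H$ sum to at least this value.

The selection step diagonalizes an estimate $\widehat H$ of $H$, and the shelf corresponds to the $4K$ leading eigenvectors of $\widehat H$. Its energy is therefore at least the left side of (9) minus $2\sqrt{4K}\,\|\widehat H-H\|_F$.

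Applying Lemma 6 to each block gives $\mathbb E\|\widehat H-H\|_F^2\le8V$. With probability at least $0.9$, the loss is $O(\sqrt{KV})$, which is $O(\tau/(p^2\ell^{14}))$ by (3). For large $p$, the shelf energy is then $\Omega(\tau/(p\ell^{14}))\ge\eta\mathcal E$. The overall probability is at least $0.72/\ell^2$. ∎

### Proof of Lemma 5

Number the intervals from the start of the phase. Consider the run without restarts for $n$ intervals, or until the sequence ends. Let $\mathcal E(g)$ be the energy that has passed the counters after $g$ intervals.

**Each half of the pipeline has an inactive stage.** Fix $g$. Call a stage successful if it is inactive or holds a fraction $\eta$ of its received energy. By Lemma 4 and the Chernoff bound, a given half has at least $4\ell/\eta$ successes, except with probability $e^{-\ell/\eta}\le d^{-3}$.

The total energy is at most $nBR^2\le2^\ell$. If all stages of that half were active, its last stage would therefore receive energy below $1$, contradicting its activity. By a union bound, with probability at least $1-2/d^2$, both halves contain an inactive stage for every $g$.

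**The counters are accurate.** Condition on the first half. Call a counter wrong if it exceeds $2\mu$ while $\mathcal E(g)\le\mu$, or if it is at most $2\mu$ at the first $g$ with $\mathcal E(g)>4\mu$.

Consider the longest prefix of passing records with energy at most $\mu$. The largest squared counter error on this prefix is at most $\ell$ times the sum of the squared errors on all its blocks. By Lemma 6, its expectation is at most $\ell^2(n\nu^2d+2\nu\mu)$. Apply Markov's inequality to this, and Chebyshev's inequality at the first $g$ with $\mathcal E(g)>4\mu$. Since $\mu\ge d$, a counter is wrong with probability at most

$$
2\ell^2(n\nu^2d+2\nu\mu)/\mu^2\le6\ell^2n\nu^2/d\le1/64 .
$$

The counters are independent, so a majority is wrong with probability at most $2^{2\ell+1}64^{-\ell-1}\le d^{-2}$. Otherwise, the counters end the phase only when $\mathcal E(g)>\mu$, and the phase never continues past the first $g$ with $\mathcal E(g)>4\mu$. Assume all these events from now on.

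**Part 2.** Let $A=\sum_{g\in J}\theta_g\theta_g^\top$, so that $\mathcal I(J)\ge\frac d2\ln\det(I+A/d)$. An inactive stage in the first half has received a signal matrix $D'\preceq A$ with $\operatorname{tr}D'>\mu$. Thus $\mathrm{top}(D')\le\operatorname{tr}D'/p$. The eigenvalues of $D'$ beyond the first $K$, and hence those of $A$, sum to at least $\mu/2$.

If these eigenvalues of $A$ are all at most $d$, then $\ln(1+x)\ge x/2$ on $[0,1]$ gives $\mathcal I(J)\ge\mu/8$. Otherwise $\mathcal I(J)\ge\frac{Kd}2\ln2\ge\mu/8$.

**Part 1.** Let $D_g$ be the signal matrix discarded before interval $g$, and let $D$ be its value at the last interval of $J$. An inactive stage in the second half shows that

$$
\operatorname{tr}D\le4\mu,\qquad \mathrm{top}(D)\le4\mu/p .
$$

Let $\Pi$ project onto the top $K$ eigenvectors of $D$, and put $\Pi^\perp=I-\Pi$. Then $\Pi^\perp D_g\Pi^\perp\preceq\frac{4\mu}{pK}I\preceq\frac dpI$. Define

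$$
d_0=d(1-1/p),\qquad T_g=F_g+\Pi^\perp D_g\Pi^\perp,\qquad \Psi(T)=d\ln\det(I+T/d_0).
$$

Since $dI+F_g\succeq d_0I+T_g$, the matrix determinant lemma gives

$$
\mathrm{cost}_g\le\Psi(T_g+\theta_g\theta_g^\top)-\Psi(T_g).
$$

Discarding a signal $\phi$ changes $T_g$ by $\Pi^\perp\phi\phi^\top\Pi^\perp-\phi\phi^\top$, which has trace norm at most $2\|\Pi\phi\|\|\phi\|$. By Cauchy–Schwarz, these norms total at most

$$
2\sqrt{\mathrm{top}(D)\operatorname{tr}D}\le8\mu/\sqrt p .
$$

The same quantity bounds the trace-norm distance between the final $T_g+\theta_g\theta_g^\top$ and $A$. On positive semidefinite matrices, $\Psi$ is $2$-Lipschitz in trace norm. Telescoping therefore gives

$$
\sum_{g\in J}\mathrm{cost}_g\le\Psi(A)+32\mu/\sqrt p .
$$

Finally, $\ln(1+cx)\le c\ln(1+x)$ for $c\ge1$ and $x\ge0$, so $\Psi(A)\le2\mathcal I(J)/(1-1/p)$. ∎

### Proof of Theorem 2

If $B<pq$, predicting $P_0$ costs at most $\beta R^2pq/2=\widetilde O(\beta R^2)$ per interval. If $n<K$, then $d=\widetilde O(k)$, and Lemma 2 with $\mathrm{cost}_g\le d\ell$ proves the claim. Assume neither holds.

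Let $J_1,\dots,J_m$ be the random phases, and put $\Sigma=\sum_i\mathcal I(J_i)$. In expectation, at most $3G/d^2$ phases violate Lemma 5, and each has total cost at most $nd\ell\le d^2\ell$. Hence

$$
\mathbb E\sum_g\mathrm{cost}_g\le\frac{2\,\mathbb E\Sigma}{1-1/p}+\frac{32\mu\,\mathbb Em}{\sqrt p}+3G\ell .\tag{10}
$$

Every phase except the last has length $n$, violates Lemma 5, or has $\mathcal I(J)\ge\mu/8$. Since $\mu/n=\widetilde O(k)$,

$$
\mu\,\mathbb E(m-1)\le8\,\mathbb E\Sigma+G\,\widetilde O(k).\tag{11}
$$

The quantity $\Lambda_{kd}$ is a maximum over all partitions, so it dominates the value of the realized one. Using $r(J_i)\le n\le d/p$ and $kd=\mu/p$, we obtain

$$
\Lambda_{kd}\ge(1-1/p)\Sigma-(m-1)\mu/p .
$$

With (11), this gives $(1-9/p)\,\mathbb E\Sigma\le\Lambda_{kd}+G\,\widetilde O(k)$. Substituting this, (10) and (11) into Lemma 2 yields

$$
\mathrm{Regret}\le\big(1+O(p^{-1/2})\big)\beta\Lambda_{kd}+O(\beta kd\sqrt p)+\beta G\,\widetilde O(k+R^2).
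$$

This is the stated bound.

**Finite precision.** Between intervals, SMOE stores $\widetilde O(k)$ vectors in $\mathbb R^d$ and $\widetilde O(k^2)$ further numbers, where $k\le d$. It remains to show that $O(\ell^2)$ bits per number suffice.

Let $\delta=2^{-c_1\ell}$ for a large constant $c_1$. Call a quantity negligible if it is at most $\delta\,2^{O(\ell)}$, with the implied constant independent of $c_1$. All parameters of the algorithm, the energies, and the number of operations in a phase are $2^{O(\ell)}$. We make four changes.

1. Whenever a record is created or transformed, round each coordinate to $\delta\mathbb Z$ at random, without bias and with fresh randomness. The transformations applied to a stream before it is read do not depend on that stream, and no transformation depends on training vectors. The rounding errors are therefore conditionally martingale differences. Means and independence are preserved, and covariance bounds grow negligibly.
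2. Round $C_0$ to $\delta\mathbb Z$. The slack in (6) absorbs this. The matrices $Y_m$, the new labels and the counters are then polynomials of degree $O(\ell)$ in grid numbers, and we compute them exactly.
3. Round transformed labels and priorities to $\delta\mathbb Z$. Because $Q_m$ is $C_m$ times a contraction, the identity $O_IO_I^\top Q_I=Q_I$ acquires only a negligible error. The shelf energy in Step 5 decreases negligibly.
4. Truncate the entries of new records and of $C_0$ at magnitude $1/\delta$. By Chebyshev's inequality, this alters a given phase with negligible probability. Count such a phase as violating Lemma 5. Its regret is at most $2\beta R^2Bn$, since predictions lie in $\mathcal W$.

Every stored number now has $O(\ell^2)$ bits, and the regret bound keeps its form. ∎

### Proof of Corollary 1

Every window has $\mathcal I(J)\le r(J)d\lambda/2$. Its rank $r(J)$ is at most $h$ plus the number of insertions made for its intervals, and the term $h$ is absent for the first window. Since $kd\ge hd\lambda/2$, summing over any partition gives $\Lambda_{kd}\le d\lambda N/2$. ∎

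### Proof of Theorem 3

Both sequences start by presenting unit vectors $u_1,\dots,u_k$ for $2kd$ consecutive intervals each. Every later parameter has the form $w_g=\sum_ia_{gi}u_i$ with $\|a_g\|=1$.

The competitor knows the coefficients $a_g$. It estimates each $Uu_i$ by the average of its initial run, and the mean squared errors total $1/(2B)$. Keeping the running sums to $O(\ell)$ bits per coordinate raises this total to at most $1/B$. By Cauchy–Schwarz, predicting the known combination of the estimates costs at most $1/2$ per later interval. Hence $\mathrm{OPT}_M\le G$ for some $M=O(kd\ell)$ and all large $G$.

For part 1, take $u_i$ to be the coordinate vectors, and draw the $a_g$ independently and uniformly from the unit sphere of $\mathbb R^k$. Since $a_g$ is independent of the past, the expected regret in a later interval is at least $I(a_g;X_{\{g\}})$. Lemma 1 in dimension $k$ bounds this below by $\frac{k-1}2\ln(1+B/k)$.

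For part 2, draw the $u_i$ independently and uniformly from the unit sphere of $\mathbb R^d$, and let each later $w_g$ be a uniformly chosen $u_i$. Their independence gives

$$
\sum_iI(u_i;Y\mid\omega)\le H(Y)\le\frac{kd}8\ln2
$$

for the state $Y$ on entering the interval. Apply (2) with $u_i$ in place of $U$, use Lemma 1, and average over $i$. The expected regret in that interval is at least

$$
\Big(\frac{d-1}2-\frac d8\Big)\ln2\ge\frac d8\ln2 .
$$

In both cases at least $G/2$ intervals follow the initial runs when $G$ is large, and some realization of the sequence has at least the average regret. ∎
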